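\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}

\title{Sharp tests for large covariance matrices with missing observations:\\ two phase transitions in the observation probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each coordinate of $n$ independent Gaussian vectors in $\R^p$ is recorded with probability $a$. The problem is to test that their correlation matrix is the identity, against a Sobolev-type ellipsoid of smoothness $\alpha$. For standardized data and $\alpha>1/2$, Butucea and Zgheib obtained the separation rate $(a^4n^2p)^{-\alpha/(4\alpha+1)}$ when $a^2n\to\infty$ and $p$ lies between two powers of $a^2n$.

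We find the exact asymptotics of the minimax error for every $\alpha>0$, with no relation between $n$, $p$ and $a$. The means and variances may be unknown. Two phase transitions appear. When $a^2n\to0$, the earlier rate is no longer minimax, and $a^4n^2$ must be replaced by the larger quantity $a^2n$. Unknown means and variances cost nothing, even in the constant, as long as $an\to\infty$. When $an\to0$, unknown variances turn $a^2n$ into $a^4n^3/16$, and unknown means and variances turn it into $a^6n^5/324$. In all these regimes, adaptation to $\alpha$ necessarily costs an iterated logarithm, whose exact constant we give.
\end{abstract}

\section{Introduction}

In rating data, health records and split questionnaires, there are many variables and each individual is measured on few of them. Two given variables may be seen together once or never, and a variable may be seen too rarely to be standardized. This paper determines how well correlations can be detected from such data.

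Let $X$ be an $n\times p$ matrix with independent $\mathcal N_p(0,\Sigma)$ rows, where $\Sigma=[\sigma_{ij}]$ has unit diagonal. We write $X_i\in\R^n$ for its $i$th \emph{column}. Let the $\varepsilon_{ki}$ be i.i.d.\ Bernoulli variables with parameter $a\in(0,1]$, independent of $X$. We observe
\[
Y_{ki}=\varepsilon_{ki}(\mu_i+\tau_iX_{ki}),\qquad k\le n,\ i\le p,
\]
and hence also the sets $S_i=\{k:\varepsilon_{ki}=1\}$. We consider three models, indexed by $r$:
\begin{itemize}
\item $r=1$: standardized data, $\mu_i=0$ and $\tau_i=1$;
\item $r=2$: $\mu_i=0$, and the $\tau_i>0$ are unknown;
\item $r=3$: the $\mu_i\in\R$ and the $\tau_i>0$ are unknown.
\end{itemize}
The hypotheses are $H_0:\Sigma=I$ and $H_1:\Sigma\in Q(\alpha,\varphi)$, where
\begin{align*}
\mathcal F(\alpha)&=\Big\{\Sigma\succ0:\ \sigma_{ii}=1,\ \frac1p\sum_{i<j}\sigma_{ij}^2|i-j|^{2\alpha}\le1\Big\},\\
Q(\alpha,\varphi)&=\Big\{\Sigma\in\mathcal F(\alpha):\ \frac1p\sum_{i<j}\sigma_{ij}^2\ge\varphi^2\Big\}.
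\end{align*}

Estimation of large covariance matrices from incomplete data is studied in \cite{Lounici,CaiZhang}. For testing with complete data, Schott \cite{Schott} proposed the sum of squared sample correlations, and Cai and Ma \cite{CaiMa} found the minimax rate against unstructured alternatives. Still for complete data, Butucea and Zgheib \cite{BZ16} obtained the exact asymptotic error over $Q(\alpha,\varphi)$ when $\alpha>1$, $n=o(p^{2\alpha})$ and $p=o(n^{4\alpha-1})$. Recent tests for incomplete data use Kendall's coefficient, with observation probabilities bounded below \cite{CMR}, or spectral statistics \cite{LPYZ}.

The closest work is that of Butucea and Zgheib \cite{BZ17}, who introduced the present problem for $r=1$. Their Theorem 1 gives the separation rate $(a^4n^2p)^{-\alpha/(4\alpha+1)}$, without the constant, under the conditions
\begin{equation}\label{old}
\alpha>1/2,\qquad a^2n\to\infty,\qquad a^2n=o(p^{2\alpha}),\qquad p=o\big((a^2n)^{4\alpha-1}\big).
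\end{equation}
Both \cite{BZ16} and \cite{BZ17} construct adaptive tests which lose an iterated logarithm, without proving that the loss is necessary. We know of no published minimax result for this problem with $a<1$ outside \eqref{old}, or with missing data and unknown means or variances.

For a test $\Delta$ with values in $[0,1]$, put $\eta(\Delta)=\sup\E_I\Delta$ and $\beta(\Delta,Q)=\sup\E_\Sigma(1-\Delta)$. Both suprema run over the unknown $\mu_i,\tau_i$, and the second also runs over $\Sigma\in Q$. The total error and the minimax total error are
\[
\gamma(\Delta,Q)=\eta(\Delta)+\beta(\Delta,Q),\qquad \gamma(Q)=\inf_\Delta\gamma(\Delta,Q).
\]
A sequence $\widetilde\varphi$ is the minimax separation rate if $\gamma(Q(\alpha,\varphi))$ tends to $0$ when $\varphi/\widetilde\varphi\to\infty$, and to $1$ when $\varphi/\widetilde\varphi\to0$.

Our results depend on $n$, $a$ and $r$ through one number. With $N\sim\mathrm{Bin}(n-1,a)$, set
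\begin{equation}\label{Jr}
\cJ_r=\kappa_r^2\Big(a^2n+\frac{a^4n^2}{2}\Big),\qquad
\kappa_1=1,\quad \kappa_2=\E\frac{N}{N+3},\quad \kappa_3=\E\frac{N^2(N-1)}{(N+1)^2(N+2)}.
\end{equation}
Theorem \ref{main} needs none of the conditions \eqref{old}. It states that
\[
\gamma(Q(\alpha,\varphi))=2\Phi\big(-\tfrac12\sqrt{\cJ_r}\,b(\varphi)\big)+o(1),
\]
where $\Phi$ is the standard normal distribution function and $b(\varphi)$ is the value of an explicit extremal problem.

Weights given by an extremal problem and priors with random signs are classical \cite{IS}, and were brought to covariance matrices in \cite{BZ16}. The iterated logarithm goes back to Spokoiny \cite{Spok}; see \cite{IS} for its sharp form in Gaussian sequence models. Our upper bound handles self-normalized columns with very few entries by diagram expansions, in the tradition of \cite{Taqqu,Arcones,BS}. Our lower bound applies the chain rule for entropy one variable at a time, a device used for Wishart matrices in \cite{BG}. Here it gives an entropy bound precise enough to identify the likelihood ratio.

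Section \ref{sec:test} presents the test, its optimality and its adaptive version. Section \ref{sec:regimes} describes the phase transitions, and Section \ref{sec:proofs} contains the proofs. Throughout, $n\to\infty$, $p\to\infty$ and $\varphi\to0$, while $a$ is an arbitrary sequence. The Toeplitz subclass, also studied in \cite{BZ17}, is not treated.

\section{Test for covariance matrices}\label{sec:test}

The weights of the test solve the problem
\[
b^2(\varphi)=\min\Big\{\sum_{i<j}v_{ij}^2:\ v_{ij}\ge0,\ \sum_{i<j}v_{ij}\ge p\varphi^2,\ \sum_{i<j}v_{ij}|i-j|^{2\alpha}\le p\Big\}.
\]
We write $b=b(\varphi)$, $F=\sum_{i<j}\sigma_{ij}^2$ and, as in \cite{BZ16}, $C(\alpha)=(2\alpha+1)(4\alpha+1)^{-1-1/(2\alpha)}$.

\begin{lemma}\label{extremal}
The minimizer is $v_{ij}=\lambda\big(1-(|i-j|/m_0)^{2\alpha}\big)_+$ for some $\lambda>0$ and $m_0\in(1,\infty]$. With $m=m_0\wedge p$,
\[
m\asymp\varphi^{-1/\alpha}\wedge p,\qquad \sum_{i<j}v_{ij}=p\varphi^2\asymp\lambda pm,\qquad b^2\asymp\lambda^2pm\asymp p\varphi^{4+1/\alpha}\vee\varphi^4 .
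\]
We have $b^2\sim2C(\alpha)p\varphi^{4+1/\alpha}$ if $p\varphi^{1/\alpha}\to\infty$, and $b^2\sim2\varphi^4$ if $p\varphi^{1/\alpha}\le1$. Also, $b((1+\delta)\varphi)\le(1+C\delta)b(\varphi)$ for $0<\delta<1$. Finally,
\begin{equation}\label{signal}
\sum_{i<j}v_{ij}\sigma_{ij}^2\ge b^2+\lambda(F-p\varphi^2)\qquad\text{for all }\Sigma\in\mathcal F(\alpha).
\end{equation}
\end{lemma}

\subsection{Test procedure and minimax separation rate}

Let $V_i\subset\R^n$ be the space of vectors supported on $S_i$; when $r=3$, we also require their coordinates to sum to zero. Let $d_i=\dim V_i$, and let $\Pi_V$ denote the orthogonal projection on a subspace $V$. When $d_i\ge1$, put $U_i=\Pi_{V_i}Y_i/|\Pi_{V_i}Y_i|$. We attach to the $i$th variable the $n\times n$ matrix
\[
M_i=\begin{cases}Y_iY_i^\top-\Pi_{V_i}&\text{if } r=1,\\[2pt] d_i\,U_iU_i^\top-\Pi_{V_i}&\text{if } r=2,3,\end{cases}
\]
with $M_i=0$ if $d_i=0$. Note that $M_i=0$ whenever $|S_i|<r$. The test statistic is
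\[
T=\sum_{i<j}v_{ij}h_{ij},\qquad h_{ij}=\tfrac12\tr(M_iM_j).
\]
It does not depend on the unknown means and variances. Put $J=\E_Ih_{12}^2$ and $u=\sqrt J\,b(\varphi)$.

\begin{proposition}\label{moments}
We have $J\sim\cJ_r$, $\E_IT=0$ and $\Var_IT=u^2$. For every correlation matrix $\Sigma$, $\E_\Sigma T\ge J\sum_{i<j}v_{ij}\sigma_{ij}^2$.
\end{proposition}

\begin{proposition}\label{shift}
Assume that $\liminf u>0$. Then $\sup_t|P_I(T\le ut)-\Phi(t)|=O(m^{-c})$ for some $c>0$. Under any correlation matrix $\Sigma$, the statistic $T$ can be coupled with a variable $T_0$ having the null law of $T$ so that, uniformly in $\Sigma$,
\[
\E(T-\E_\Sigma T-T_0)^2=o\big(u^2+(\lambda JF)^2\big).
\]
\end{proposition}

The test procedure is $\Delta(t)=\mathbf 1(T>ut)$.

\begin{theorem}\label{main}
Let $\alpha>0$ and $r\in\{1,2,3\}$. Let $n,p\to\infty$ and $\varphi\to0$, with $a\in(0,1]$ arbitrary. Write $Q=Q(\alpha,\varphi)$, and recall that $u\sim\sqrt{\cJ_r}\,b(\varphi)$.

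\emph{Upper bound.} If $\liminf u>0$, then, uniformly in $t$,
\[
\eta(\Delta(t))=\Phi(-t)+o(1),\qquad\beta(\Delta(t),Q)\le\Phi\big(t-(1-o(1))u\big)+o(1).
\]

\emph{Lower bound.} For every fixed $t\in\R$,
\[
\inf_{\eta(\Delta)\le\Phi(-t)}\beta(\Delta,Q)\ge\Phi(t-u)+o(1),\qquad\gamma(Q)\ge2\Phi(-u/2)+o(1).
\]
Consequently $\gamma(Q)=2\Phi(-u/2)+o(1)$.
\end{theorem}

By Lemma \ref{extremal}, when $\cJ_rp\to\infty$ the minimax separation rate is
\[
\widetilde\varphi=(\cJ_rp)^{-\frac{\alpha}{4\alpha+1}}\wedge\cJ_r^{-1/4}.
\]
The second term is the smaller one when $a^2n\gg p^{2\alpha}$; for $a=1$ it is the rate of \cite{CaiMa}. When $\cJ_rp$ is bounded, $\gamma(Q)\to1$ for every sequence $\varphi\to0$.

\subsection{Adaptation}

Now $\alpha$ is only known to belong to $\mathcal A=[\alpha_*,\alpha^*]$, where $0<\alpha_*<\alpha^*<\infty$ are fixed. (In \cite{BZ17}, $\alpha_*>1/2$, but $\alpha^*$ grows slowly.) Put
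\[
L=\ln(\cJ_rp),\qquad\psi_\alpha=\Big(\frac{\ln\ln(\cJ_rp)}{C(\alpha)\,\cJ_rp}\Big)^{\frac\alpha{4\alpha+1}}.
\]
For each point $\alpha_l=\alpha_*+l/(L\ln L)$ of $\mathcal A$, $l=0,1,\dots$, let $T_l$ and $u_l$ correspond to $(\alpha_l,\psi_{\alpha_l})$. Define
\[
\Delta_{ad}=\max_l\mathbf 1\big(T_l>u_l\sqrt{2\ln(L\ln L)}\big).
\]

\begin{theorem}\label{adapt}
Let $r\in\{1,2,3\}$, and assume that $\cJ_rp\to\infty$ and $\cJ_r\le p^{4\alpha_*}$. For fixed $\mathcal C>0$, let $Q_{\mathcal C}=\bigcup_{\alpha\in\mathcal A}Q(\alpha,\mathcal C\psi_\alpha)$.

\emph{Upper bound.} If $\mathcal C>1$, then $\gamma(\Delta_{ad},Q_{\mathcal C})\to0$.

\emph{Lower bound.} If $\mathcal C<1$, then $\gamma(Q_{\mathcal C})\to1$.
\end{theorem}

\section{Sparsely observed vectors}\label{sec:regimes}

If $an\to\infty$, then $\kappa_r\to1$. If $an\to0$, then $\kappa_2\sim an/4$ and $\kappa_3\sim(an)^2/18$. This gives the following equivalents of $\cJ_r$.
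\begin{center}
\begin{tabular}{l|ccc}
 & $a\gg n^{-1/2}$ & $n^{-1}\ll a\ll n^{-1/2}$ & $a\ll n^{-1}$\\\hline
standardized data & $a^4n^2/2$ & $a^2n$ & $a^2n$\\
unknown variances & $a^4n^2/2$ & $a^2n$ & $a^4n^3/16$\\
unknown means and variances & $a^4n^2/2$ & $a^2n$ & $a^6n^5/324$
\end{tabular}
\end{center}
The range \eqref{old} is part of the upper left cell.

To see the reason for the first transition, note that for $r=1$
\[
h_{ij}=\sum_{k<l}Y_{ki}Y_{kj}Y_{li}Y_{lj}+\frac12\sum_k(Y_{ki}^2-\varepsilon_{ki})(Y_{kj}^2-\varepsilon_{kj}).
\]
The first sum is the kernel used in \cite{BZ17}. It vanishes unless two individuals are both observed on variables $i$ and $j$. The second sum needs only one such individual, and it carries asymptotically all the information when $a^2n\to0$. For example, if $p=n$ and $a=n^{-3/4}$, the rate of \cite{BZ17} equals $1$, whereas $\widetilde\varphi\asymp n^{-\alpha/(8\alpha+2)}$ in all three models.

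The second transition occurs because a variable is informative only if it is observed at least $r$ times. Below this transition, the $\mu_i$ and $\tau_i$ cannot be estimated consistently, but testing remains possible. For $p\ge n$, a consistent test exists for some $\varphi\to0$ if and only if $an\gg(n/p)^{1/(2r)}$.

\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ may change from line to line. All estimates are uniform for $\alpha$ in a compact subset of $(0,\infty)$, and we pass to subsequences freely. Expectations are computed with $\mu_i=0$ and $\tau_i=1$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm.

We use Mehler's formula, the diagram formula and hypercontractivity; see \cite{Janson}. The last states that a Hilbert-valued polynomial of degree $k$ in independent Gaussian or Rademacher variables satisfies $\|\cdot\|_q\le(q-1)^{k/2}\|\cdot\|_2$ for $q\ge2$. For a function $f$ of a Gaussian vector, $f_{(q)}$ is its component in the $q$th Wiener chaos.

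\subsection{Weights and moments}

\begin{proof}[Proof of Lemma \ref{extremal}]
The Karush--Kuhn--Tucker conditions give the form of $v$. They also show that the first sum constraint is active, and that the second is active if $m_0<\infty$. Hence
\begin{equation}\label{kkt}
pm_0^{-2\alpha}=\sum v_{ij}(1-v_{ij}/\lambda)=p\varphi^2-b^2/\lambda .
\end{equation}
Thus $m_0\ge\varphi^{-1/\alpha}$ and $m\to\infty$. We have $v_{ij}\asymp\lambda$ for $|i-j|\le m/2$ and $v_{ij}=0$ for $|i-j|\ge m$. Therefore $\sum v_{ij}\asymp\lambda pm$ and $b^2\asymp\lambda^2pm$, and the second constraint gives $m^{2\alpha}\varphi^2\le C$.

If $m=o(p)$, Riemann sums give
\[
p\varphi^2\sim\frac{2\alpha}{2\alpha+1}\lambda pm,\qquad b^2\sim\frac{8\alpha^2}{(2\alpha+1)(4\alpha+1)}\lambda^2pm .
\]
Then \eqref{kkt} yields $m^{-2\alpha}\sim\varphi^2/(4\alpha+1)$, and the first equivalent follows. If $p\varphi^{1/\alpha}\le1$, the constant array with sum $p\varphi^2$ is feasible, hence optimal.

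The bound on $b((1+\delta)\varphi)$ holds because $b$ is convex and nondecreasing in $\varphi^2$, and $b(2\varphi)\le Cb(\varphi)$. Inequality \eqref{signal} follows from \eqref{kkt} and $v_{ij}\ge\lambda(1-(|i-j|/m_0)^{2\alpha})$.
\end{proof}

Let $S_i^\circ=S_i$ if $|S_i|\ge r$, and $S_i^\circ=\emptyset$ otherwise. The \emph{oracle data} consist of the sets $S_i^\circ$ and the standardized values $X_{ki}$, $k\in S_i^\circ$. Let $M_i^\circ$ equal $X_iX_i^\top-I$ on $S_i^\circ\times S_i^\circ$ and zero elsewhere. Define $h^\circ_{ij}$, $T^\circ$, $J^\circ$ and $u_\circ$ from the $M_i^\circ$ as before.

For $r\ge2$, let $\cG_i$ be the $\sigma$-field generated by $S_i^\circ$ and, when this set is not empty, by $U_i$. For $r=1$, let $\cG_i$ be generated by the $i$th column of the data. Put $\cG=\bigvee_i\cG_i$. The length and direction of a standard Gaussian vector are independent, so
\begin{equation}\label{cond}
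M_i=\E[X_iX_i^\top-I\mid\cG_i]=\E[M_i^\circ\mid\cG_i].
\end{equation}
Write $\nu_{ij}=|S_i^\circ\cap S_j^\circ|$, $\nu=\nu_{12}$ and $\pi_s=P(\{1,\dots,s\}\subset S_1^\circ)$. Identity \eqref{cond} and Jensen's inequality give the following facts, which hold for $M^\circ$ as well as for $M$.
\begin{itemize}
\item[(F1)] Given $S_i$, the matrix $M_i$ is an even, centered function of $(X_{ki})_{k\in S_i^\circ}$, supported on $S_i^\circ\times S_i^\circ$. Its entries are bounded in every $L^q$. By the law of large numbers, the entries of $M_i-M_i^\circ$ tend to $0$ in every $L^q$ as $|S_i|\to\infty$.
\item[(F2)] $\E_I[(h_{12}^\circ)^2\mid S_1,S_2]=\nu(\nu+1)/2$. By hypercontractivity, $\E_I[h_{12}^4\mid S_1,S_2]\le C\nu^4$.
\item[(F3)] The covariance operators of $M_1$ and $M_1^\circ$ satisfy $\Gamma\preceq\Gamma^\circ$, and $J=|\Gamma|^2/4$. In the standard orthonormal basis of symmetric matrices, $\Gamma^\circ$ is diagonal, with $n$ entries $2\pi_1$ and $\binom n2$ entries $2\pi_2$. Thus $J^\circ=n\pi_1^2+\binom n2\pi_2^2$.
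\end{itemize}
If $an\ge1$, then $\pi_1\asymp a$ and $\pi_s\le a^s$. If $an<1$, then $\pi_1\asymp(an)^r/n$ and $\pi_s\le(an)^r/n^s$. In both cases,
\begin{equation}\label{fact}
\pi_s\le C_s\pi_1(a\vee n^{-1})^{s-1},\qquad\E\binom\nu s=\binom ns\pi_s^2\le C_s\,n\pi_1^2\,(a^2n\vee n^{-1})^{s-1}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{moments}]
Suppose that $an\to\infty$. Then $J^\circ\sim\cJ_r$. By (F1), the diagonal entries of $\Gamma$ are uniformly equivalent to those of $\Gamma^\circ$. Hence (F3) gives $(1-o(1))J^\circ\le J\le J^\circ$.

Suppose that $an=O(1)$. On $\{\nu\le1\}$ we have $h_{12}^2=\frac14\sum_k(M_1)_{kk}^2(M_2)_{kk}^2$. On $\{\nu\ge2\}$, both sides have conditional mean $O(\nu(\nu-1))$. By \eqref{fact},
\[
J=\tfrac n4\big(\E(M_1)_{11}^2\big)^2+O(\pi_1^2).
\]
For $r\ge2$, the fourth moment of the uniform law on a sphere gives, when $d_1\ge1$,
\[
\E[(M_1)_{11}^2\mid S_1]=2(\Pi_{V_1})_{11}^2\,\frac{d_1-1}{d_1+2}.
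\]
Given $1\in S_1$, the variable $|S_1|-1$ has the law of $N$. Hence $\E(M_1)_{11}^2=2a\kappa_r$, which also holds for $r=1$. Since $a\kappa_r\asymp\pi_1$, we get $J\sim a^2n\kappa_r^2\sim\cJ_r$, and $J\asymp J^\circ$.

Under $H_0$ the $M_i$ are independent and centered, which gives the null moments. Let $\bar M(X_i)=\E[M_i\mid X_i]$. By Mehler's formula and (F1),
\[
\E_\Sigma h_{ij}=\frac12\sum_{q\ge2,\ q\text{ even}}\sigma_{ij}^q\,\|\bar M_{(q)}\|_2^2 .
\]
The coordinates of $(X_iX_i^\top-I)/\sqrt2$ form an orthonormal basis of the second chaos. By \eqref{cond}, $\E[M_i\otimes(X_iX_i^\top-I)]=\Gamma$. Therefore $\|\bar M_{(2)}\|_2^2=|\Gamma|^2/2=2J$, and $\E_\Sigma h_{ij}\ge J\sigma_{ij}^2$. Likewise $\E_\Sigma h_{ij}^\circ=J^\circ\sigma_{ij}^2$.
\end{proof}

This proof, (F3) and \eqref{fact} also show that
\begin{equation}\label{nu}
J\asymp J^\circ,\qquad\|\Gamma\|\le C\sqrt{J/n},\qquad\E\nu^s\le C_s(J+J^{s/2})\quad(s\ge2).
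\end{equation}
From now on, unless stated otherwise, we assume that $u\ge u_0>0$. Then $Jp\ge cm\varphi^{-4}\ge cm^{4\alpha+1}$. As $J\le n^2$ and $m\le p$, we also have $np\ge cm^{2\alpha+1}$. Hence
\begin{equation}\label{small}
\varphi+\frac1{Jp}+\frac1p+\frac m{np}\le Cm^{-c}.
\end{equation}

\subsection{Normal approximation under the null hypothesis}

Under $H_0$, draw a second copy of the oracle data, conditionally independent of the first given $\cG$. Let $\widetilde T^\circ$ be the resulting copy of $T^\circ$.

\begin{lemma}\label{clt}
Under $H_0$, let $\mathbf W=(T,T^\circ,\widetilde T^\circ)/u$. Alternatively, let $\mathbf W$ be the pair of statistics $T/u$ for two choices of $(\alpha,\varphi)$, and let $m$ be the smaller of their two bandwidths. Let $\mathbf N$ be centered Gaussian with the covariance of $\mathbf W$. Then $|\E f(\mathbf W)-\E f(\mathbf N)|\le Cm^{-c}$ for all $1$-Lipschitz $f$ with $|f|\le1$.
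\end{lemma}

\begin{proof}
The projection of $\mathbf W$ on a unit vector has the form $W=\sum_{i<j}z_{ij}g(\zeta_i,\zeta_j)$, where the $\zeta_i$ are i.i.d.\ and $g$ is symmetric and degenerate. By (F2) and \eqref{nu}, $\E g^2\le CJ$ and $\E g^4\le C(J+J^2)$. The integral operator with kernel $h$ has norm $\|\Gamma\|/2$, so that of $g$ has norm at most $C\sqrt{J/n}$. If $m'$ is the larger bandwidth, then
\[
\sum_jz_{ij}^2\le\frac C{Jp},\qquad\sum_j|z_{ij}|\le C\sqrt{\frac{m'}{Jp}}.
\]

In the expansion of $\E W^4$, a term vanishes unless every index occurs at least twice. Terms made of two disjoint doubled pairs cancel against $3(\E W^2)^2$. Terms with at most three indices contribute $O(p(Jp)^{-2}(J+J^2))$. Four-cycles have total weight $O(m'/(J^2p))$, and each has expectation $O(J^2/n)$. By \eqref{small}, $|\E W^4-3(\E W^2)^2|\le Cm^{-c}$.

We apply \cite[Theorem 1.3]{DP}. It states that a degenerate $U$-statistic $W=\sum W_{ij}$ of unit variance is within Wasserstein distance
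\[
C|\E W^4-3|^{1/2}+C\max_i\Big(\sum_j\E W_{ij}^2\Big)^{1/2}
\]
of $\mathcal N(0,1)$. If our $W$ has variance $s^2$, its distance to $\mathcal N(0,s^2)$ is thus at most $\min\{2s,\,C(m^{-c}/s+p^{-1/2})\}$. This is bounded by a negative power of $m$, whatever $s$ is.

Hence the characteristic functions of $\mathbf W$ and $\mathbf N$ at $\xi$ differ by at most $C|\xi|m^{-c}$. Add independent $\mathcal N(0,\delta^2I)$ noise to both vectors, with $\delta<1$. By Fourier inversion, the resulting densities differ by at most $C\delta^{-4}m^{-c}$. Integrate over the ball of radius $1/\delta$ and use Chebyshev's inequality outside it. This bounds $|\E f(\mathbf W)-\E f(\mathbf N)|$ by $C(\delta+\delta^{-7}m^{-c})$, and we take $\delta=m^{-c/8}$.
\end{proof}

The first assertion of Proposition \ref{shift} follows by smoothing the indicator of a half-line.

\subsection{Behavior under the alternative}

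The class $\mathcal F(\alpha)$ allows correlations close to $\pm1$, for which diagram expansions need not converge. We therefore group strongly correlated variables.

Let $W_1,\dots,W_p$ be planes in a Euclidean space. Put $\rho(W,W')=\|\Pi_W\Pi_{W'}\|$, $\rho_{ij}=\rho(W_i,W_j)$ and $R^2=\sum_{i\ne j}\rho_{ij}^2$. Given a set of $s\in\{2,3,4\}$ indices, start from singletons. Merge two groups whenever their spans have $\rho>1/8$, in a fixed order, until no such pair remains. We call the final groups \emph{clusters}.

For a loopless multigraph $G$ on the clusters, let $|G|$ be its number of edges and $\rho^G$ the product of $\rho$ over these edges, with multiplicity. We call $G$ \emph{admissible} if all its degrees are even and every singleton has positive degree. We call $G$ \emph{short} if no merging took place and $G$ is a double edge ($s=2$) or a triangle ($s=3$).

\begin{lemma}\label{count}
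The sum of $4^{|G|}\rho^G$, over all sets of $s$ indices and all admissible $G$, is at most $CR^s$. If short graphs are omitted, it is at most $CR^4$.
\end{lemma}

\begin{proof}
The block Gram matrix of the planes shows that $\|\sum_j\Pi_{W_j}\|\le1+R$. Since $\rho(W,W_j)^2\le\tr(\Pi_W\Pi_{W_j})$, we obtain
\begin{equation}\label{bessel}
\sum_j\rho(W,W_j)^2\le(1+R)\dim W,\qquad R_i:=\sum_{j\ne i}\rho_{ij}^2\le\min(2R,R^2).
\end{equation}
As $4\rho\le1/2$ between clusters, the sum over all $G$ containing a fixed graph $G_0$ is $O(\rho^{G_0})$.

Suppose that no merging takes place. The edges of odd multiplicity form the empty graph, a triangle or a four-cycle. An admissible graph therefore contains one of the following graphs, listed with a bound on its sum over the indices, up to a constant.
\begin{itemize}
\item For $s=2$: a double edge, $R^2$.
\item For $s=3$: a triangle, $R^3$; two double edges, $\sum R_i^2\le\min(2R^3,R^4)$.
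\item For $s=4$: a four-cycle, $R^4$; two disjoint double edges, $R^4$; a triangle with a double edge to the fourth vertex, $R^3\max R_i$; a star of three double edges, $\sum R_i^3$. All four are $O(R^4)$.
\end{itemize}

Suppose that merging takes place, so that $R>1/8$. There are $O(R^2)$ possible clusters of size two. By \eqref{bessel}, a given cluster can absorb $O(R)$ different indices. So there are $O(R^k)$ possible clusters of size $k=2,3,4$, which settles the partitions without singletons. One singleton $j$ beside a cluster with span $W$ contributes $O(\rho(W,W_j)^2)$, whose sum over $j$ is $O(R)$. Two singletons $j,l$ contribute $O(\rho_{jl}^2+\rho(W,W_j)^2\rho(W,W_l)^2)$, which also bounds the triangle, and this sums to $O(R^2)$. The first assertion follows.

The second assertion follows from the first if $R>1/8$. Otherwise there is no merging. An admissible graph which is not short then contains a quadruple edge if $s=2$. If $s=3$, it contains two double edges, or a triangle and a further double edge. Each of these sums to $O(R^4)$.
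\end{proof}

We use the diagram formula in the following form. Consider at most four jointly Gaussian standard vectors $\Xi_\fa$, whose cross-covariances have norms $\rho_{\fa\fb}\le1/4$. Let $f_\fa(\Xi_\fa)\in L^4$ be tensors. Contract them fully, pairing each index with an index of another tensor. The expectation of the result is a sum $\sum_Ge_G$ over loopless multigraphs. The term $e_G$ is homogeneous of degree $G_{\fa\fb}$ in each cross-covariance, and
\begin{equation}\label{diagram}
|e_G|\le3^{|G|}\rho^G\prod_\fa\|(f_\fa)_{(\deg\fa)}\|_2 .
\end{equation}
Indeed, let $\hat f_\fa$ be the symmetric kernel of the chaos of order $q_\fa=\deg\fa$, so that $\|(f_\fa)_{(q_\fa)}\|_2^2=q_\fa!\,|\hat f_\fa|^2$. Then $e_G$ equals $\prod q_\fa!/\prod_{\fa<\fb}G_{\fa\fb}!$ times a contraction of these kernels. By Cauchy--Schwarz, this contraction is at most $\rho^G\prod|\hat f_\fa|$. Now \eqref{diagram} follows from $q_\fa!/\prod_\fb G_{\fa\fb}!\le3^{q_\fa}$. The expansion extends from polynomials by density in $L^4$.

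\begin{proof}[End of the proof of Proposition \ref{shift}]
The argument applies to $T^\circ$ as well as to $T$.

\emph{Step 1: coupling.} Fix $\theta\in(0,1)$. Let $Z,Z'$ be independent standard Gaussian $n\times p$ matrices, and put $X=Z\Sigma^{1/2}$ and $X'=\theta Z+\sqrt{1-\theta^2}Z'$. Define $M_i'$, $h_{ij}'$ and $T_0$ from $X'$, using the same sets $S_i$. Write $g_{ij}=h_{ij}-h_{ij}'$, $w_{ij}=v_{ij}/\lambda\le1$ and $\cV=u^2/\lambda^2\asymp Jpm$. We prove that
\begin{equation}\label{goal}
\Var\sum_{i<j}w_{ij}g_{ij}\le C\sqrt{1-\theta}\,\cV+o(\cV+J^2F^2),
\end{equation}
with $C$ independent of $\theta$. The proposition then follows by letting $\theta\to1$ slowly.

Let $W_i$ be the plane spanned by $X_{1i}$ and $X_{1i}'$ in $L^2$. The correlation of these two variables is $\theta_i=\theta(\Sigma^{1/2})_{ii}\in[0,\theta]$. Hence $\rho_{ij}^2\le C_\theta(\sigma_{ij}^2+(\Sigma^{1/2})_{ij}^2)$. Since $|\Sigma^{1/2}-I|\le|\Sigma-I|$, the quantity $x=JR^2$ satisfies $x\le C_\theta JF$.

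\emph{Step 2: expansion of the covariances.} Let $A_i=(M_i,M_i')$. Then $g_{ij}$ is half the inner product of $A_i$ and $A_j$, with a sign change on the second component. Let $\bar A_i$ and $\bar H_i$ be the averages of $A_i$ and $A_i\otimes A_i$ over $S_i$. Apply Minkowski's inequality entry by entry. By (F1) and \eqref{nu},
\[
\|\bar A_i\|_8^2\le C\sum_{k,l}P(k,l\in S_i^\circ)^2=C\,\E\nu^2\le CJ,\qquad\|\bar H_i\|_8^2\le C\,\E\nu^4\le C(J+J^2).
\]

Let $e,e'$ be two pairs which together contain $s$ indices. Then $\E g_eg_{e'}$ is the expectation of a contraction, in which an index occurring once carries $\bar A_i$ and an index occurring twice carries $\bar H_i$. Group these factors by cluster and apply \eqref{diagram}. Expand $\E g_e$ and $\E g_{e'}$ in the same cross-covariances. Each is either a constant $O(J)$, or a series with terms $O(J\rho_{\fa\fb}^q)$, where $q\ge2$ is even. We obtain
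\begin{equation}\label{coef}
\Cov(g_e,g_{e'})=\sum_Gf_G,\qquad|f_G|\le Ck_s3^{|G|}\rho^G,
\end{equation}
where $k_2=J+J^2$, $k_3=J\sqrt{J+J^2}$ and $k_4=J^2$.

All the factors are even, and the $\bar A_i$ are centered. So $f_G=0$ unless $G$ is admissible or an index occurring twice is an isolated singleton. The product $\E g_e\,\E g_{e'}$ contributes only to admissible graphs which are not short.

\emph{Step 3: a gain from $n\to\infty$.} We claim that, uniformly in $\Sigma,e,e'$ and $G$,
\begin{equation}\label{gain}
|f_G|\le o(1)\,J^24^{|G|}\rho^G
\end{equation}
if $a^2n\to\infty$, and also if $a^2n=O(1)$ and $s=4$. In both cases $k_s\le CJ^2$. We first show that $\Cov(g_e,g_{e'})=o(J^2)$.

Let $a^2n\to\infty$. Then $\nu^2/(2J)\to1$ in every $L^q$, and (F1) gives $\|h_{ij}-h_{ij}^\circ\|_2=o(J)$. With sums over $k\in S_i^\circ\cap S_j^\circ$,
\[
2h_{ij}^\circ=\Big(\sum_kX_{ki}X_{kj}\Big)^2-\sum_k(X_{ki}^2+X_{kj}^2-1).
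\]
Hence $\|2h_{ij}^\circ-\nu_{ij}^2\sigma_{ij}^2\|_2\le C\|\nu^{3/2}\|_2=o(J)$. It follows that $\Var\,g_e=o(J^2)$.

Let $a^2n=O(1)$ and $s=4$. The covariance equals $\Cov(\bar g_e,\bar g_{e'})$, where $\bar g_e$ is the average of $g_e$ over the sets $S_i$. Their law is invariant under permutations of the rows. So we may symmetrize $g_{ij}$ in the Gaussian rows before averaging. For fixed sets, this gives a $U$-statistic of order $|S_i^\circ\cup S_j^\circ|$, whose kernel has second moment at most $C\nu_{ij}^4$. By Hoeffding's variance bound, its variance is at most $C\nu_{ij}^4|S_i^\circ\cup S_j^\circ|/n$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\Var\,\bar g_e\le\frac Cn\,\E\nu^3\;\E[\nu|S_1^\circ|]\le CJ^2(a+n^{-1})=o(J^2).
\]
Here we used $\E[\nu|S_1^\circ|]=\pi_1\E|S_1^\circ|^2\le\pi_1(n\pi_1+n^2\pi_2)$ and \eqref{fact}.

Both bounds use only that the rows are i.i.d.\ centered Gaussian with unit variances. They remain true if each nonzero cross-covariance between clusters is multiplied by $z_{\fa\fb}/\rho_{\fa\fb}$, with $z_{\fa\fb}\in[-1/4,1/4]$; the resulting covariance is still positive definite. Thus the power series $\sum_GJ^{-2}\rho^{-G}f_G\,z^G$ tends to $0$ on this cube, and its coefficients are at most $C3^{|G|}$. Any coefficientwise limit is an analytic function which vanishes on the cube. So each coefficient tends to $0$, along every sequence $(\Sigma,e,e')$. As $(3/4)^{|G|}$ is small for large $|G|$, this proves \eqref{gain}.

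\emph{Step 4: admissible graphs.} For short graphs we need the bound
\begin{equation}\label{second}
\|(\bar H_i)_{(2)}\|_2^2\le C\,\E\nu^3 .
\end{equation}
Let $\Xi$ be the standard Gaussian $n\times2$ matrix obtained by orthonormalizing $(X_{ki},X'_{ki})$ in each row. Let $(\widetilde\Xi,\widetilde S^\circ,\widetilde A)$ be an independent copy of $(\Xi,S_i^\circ,A_i)$. The left side of \eqref{second} equals
\[
\E\Big[\langle A_i,\widetilde A\rangle^2\sum_\chi\chi(\Xi)\chi(\widetilde\Xi)\Big],
\]
where $\chi$ runs over the normalized Hermite monomials of degree two. Given the two sets, only monomials in their $\nu$ common rows contribute. There are at most $3\nu^2$ of these, so the corresponding sum has $L^2$ norm at most $\sqrt3\,\nu$. Cauchy--Schwarz and (F2) give \eqref{second}.

If $a^2n=O(1)$, then $J=O(1)$. By \eqref{coef}, \eqref{gain} and Lemma \ref{count}, admissible graphs contribute at most $C(x+x^{3/2})+o(x^2)$ to \eqref{goal}. If $a^2n\to\infty$, use \eqref{diagram} and \eqref{second} for short graphs, and \eqref{gain} for the others. The contribution is then at most $C(J^{3/2}R^2+J^{7/4}R^3)+o(x^2)$. With $y=\sqrt{1+J}$, both bounds are at most
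\[
C(yx+y^{1/2}x^{3/2})+o(x^2)=o(\cV+x^2),
\]
because $y^2=o(\cV)$ by \eqref{small}.

\emph{Step 5: the other graphs.} Let $e=\{i,j\}$ and $e'=\{i,l\}$ with $j\ne l$. The graphs in which $i$ is an isolated singleton sum to the expected contraction of $\E\bar H_i$ with $\bar A_j$ and $\bar A_l$. We have $\|\E\bar H_i\|\le2\|\Gamma\|$. The correlation between the $q$th chaoses at $j$ and $l$ is at most $\rho_{jl}^q$, and only $q\ge2$ occurs. So this sum is at most $C\|\Gamma\|J\rho_{jl}^2$ in absolute value. Since $\sum_iw_{ij}w_{il}\le2m$, the total contribution is at most $Cm\sqrt{J/n}\,x=o(\cV+x^2)$.

For $e=e'=\{i,j\}$, the empty graph on two singletons gives the value of $\E g_{ij}^2$ when $A_i$ and $A_j$ are independent. We show that
\begin{equation}\label{equi}
\Cov(M_i-M_i')\preceq C\sqrt{1-\theta_i}\;\Gamma .
\end{equation}
For $M^\circ$, and hence for $r=1$, the left side equals $2(1-\theta_i^2)\Gamma^\circ$. For $r\ge2$, condition on $S_i$, with $d_i\ge2$. The laws of $M_i$ and $M_i-M_i'$ are invariant under the orthogonal group of $V_i$, which acts irreducibly on the traceless symmetric operators on $V_i$. So both covariances are multiples of the identity on that space. Their ratio is
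\[
\frac{\E|M_i-M_i'|^2}{\E|M_i|^2}=\frac{2d_i^2\,\E\sin^2\vartheta}{d_i^2-d_i}\le4\,\E\sin\vartheta,
\]
where $\vartheta$ is the angle between $U_i$ and $U_i'$. We have $\sin\vartheta\le\sqrt{1-\theta_i^2}\,|z'|/(\theta_i|z|)$, with $z,z'$ independent standard Gaussian vectors in $V_i$. Since $\E|z'|\,\E|z|^{-1}\le C$ for $d_i\ge2$, this proves \eqref{equi} for $\theta_i\ge1/2$. For $\theta_i<1/2$, use $\sin\vartheta\le1$.

Now write $2g_{ij}=\langle M_i-M_i',M_j\rangle+\langle M_i',M_j-M_j'\rangle$. Note that $\sum_i(1-(\Sigma^{1/2})_{ii})=\frac12|\Sigma^{1/2}-I|^2\le F$. By \eqref{equi}, the empty graphs contribute at most
\[
CJm\sum_i\sqrt{1-\theta_i}\le C\cV\big(\sqrt{1-\theta}+\sqrt{F/p}\big).
\]
Finally, $\sqrt{F/p}\le\varphi(1+F^2/(p\varphi^2)^2)$, and $\cV\le C(Jp\varphi^2)^2$ because $u\ge u_0$. So $\cV\sqrt{F/p}=o(\cV+J^2F^2)$, and \eqref{goal} follows.
\end{proof}

\subsection{The prior and its likelihood ratio}

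Split $\{1,\dots,p\}$ into consecutive blocks of length $\lceil m^2\rceil$, the last possibly shorter. In each block, form the symmetric matrix with zero diagonal and entries $\pm\sqrt{v_{ij}}$, using independent uniform signs. Reveal its leading principal submatrices in order. As soon as one has norm greater than $\sqrt\varphi$, keep that submatrix and set all other entries of the block to zero. Add $I$ to the resulting block diagonal matrix. Let $\pi$ be the law of this matrix $\Sigma$, and let $P_\pi$ be the corresponding mixture.

Since $\sum_jv_{ij}\le C\varphi^2$, we always have $\|\Sigma-I\|\le2\sqrt\varphi$ and $\Sigma\in\mathcal F(\alpha)$. For symmetric $d\times d$ matrices $B_k$ with independent signs, \cite[Theorem 4.1]{Tropp} gives
\[
P\Big(\Big\|\sum_k\pm B_k\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\|\sum_kB_k^2\|}\Big).
\]
So a given block is stopped with probability at most $Cm^2e^{-c/\varphi}=O(1/m)$. The pairs lying in different blocks have total weight $\sum v_{ij}\le C\lambda p$. Therefore
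\begin{equation}\label{loss}
\sigma_{ij}^2\le v_{ij},\qquad\E_\pi\sum_{i<j}(v_{ij}-\sigma_{ij}^2)\le Cp\varphi^2/m .
\end{equation}
By Markov's inequality, $\pi(Q(\alpha,\varphi/(1+\delta)))\to1$ for every fixed $\delta>0$. Also, $\pi$ is invariant under $\Sigma\mapsto D\Sigma D$ for every diagonal sign matrix $D$.

\begin{lemma}\label{entropy}
There is an event $\mathcal E$, determined by the $S_i^\circ$, with $P(\mathcal E^c)\le Cu^4m^{-c}$ and the following property. Let $P'$ be the law of the oracle data which agrees with $P_\pi$ on $\mathcal E$ and with $P_I$ on $\mathcal E^c$. Then $\KL(P'\|P_I)\le u_\circ^2/2+Cu^2m^{-c}$.
\end{lemma}

\begin{proof}
Put
\[
\omega_i=\sum_{j<i}v_{ij}^2\frac{\nu_{ij}(\nu_{ij}+1)}2,\qquad\bar\omega_i=\lambda^2\sum_{j:\,0<i-j<m}\nu_{ij}^2\ge\omega_i .
\]
Then $\E\sum\omega_i=u_\circ^2$ and $\E\sum\bar\omega_i\le Cu^2$. By \eqref{nu} and \eqref{small}, $\E\sum\bar\omega_i^2\le Cu^4m^{-c}$. We take $\mathcal E=\{\max_i\bar\omega_i\le m^{-c/4}\}$ and condition on sets $S_i^\circ$ for which $\mathcal E$ holds.

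Apply the chain rule to the columns. By convexity, its $i$th term can only increase if we also condition on the signs of all pairs of indices smaller than $i$. Fix these signs, and let $K_i$ be the resulting term. If the block has been stopped, then $K_i=0$. Otherwise $\sigma=(\sigma_{ij})_{j<i}$ equals $\Theta\xi$, where $\Theta$ is diagonal with $\Theta_{jj}^2\le v_{ij}$, and $\xi$ is a vector of signs independent of the earlier columns.

For $k\in S_i^\circ$, let $D_k$ be the coordinate projection on $\{j<i:k\in S_j^\circ\}$. Let $\Omega_k$ be the inverse of the corresponding principal submatrix of $\Sigma$, extended by zeros. It does not depend on $\xi$, and
\begin{equation}\label{omega}
0\preceq\Omega_k\preceq(1+C\sqrt\varphi)D_k,\qquad\sum_kD_k=\mathrm{diag}(\nu_{ij})_{j<i}.
\end{equation}
Given $\xi$ and the earlier columns, the $X_{ki}$ are independent $\mathcal N(\zeta_k,1-\Var\,\zeta_k)$, where $\zeta_k=\sigma^\top\Omega_k(X_{kj})_{j<i}$. By Mehler's formula, their density with respect to the standard Gaussian law is
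\[
\prod_k\sum_{q\ge0}\frac{\mathrm{He}_q(X_{ki})\,{:}\zeta_k^q{:}}{q!},
\]
where $\mathrm{He}_q$ is the Hermite polynomial and ${:}\zeta_k^q{:}$ is the Wick power.

Average this density over $\xi$, and write it as $1+\sum_{q\ge1}\ell_q$, where $\ell_q$ has Hermite degree $q$ in the new column. Norms of the $\ell_q$ are taken with the earlier columns under their true law and the new column independent and standard. The $\ell_q$ are orthogonal, and those of odd order vanish by symmetry. Let $\sigma'$ be an independent copy of $\sigma$, and put $x_k=\sigma^\top\Omega_k\sigma'$. Since $\E[{:}\zeta^q{:}\,{:}\zeta'^q{:}]=q!\,(\E\zeta\zeta')^q$,
\[
1+\sum_{q\ge1}z^q\|\ell_q\|_2^2=\E\Psi(z),\qquad\Psi(z)=\prod_k(1-zx_k)^{-1}.
\]

Here $|x_k|\le C\varphi^2\le1/2$. Put $s_1=\sum x_k$ and $s_2=\sum x_k^2$. The Hilbert--Schmidt norm is monotone on positive semidefinite matrices, so \eqref{omega} gives
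\[
\|\ell_2\|_2^2=\frac12\E(s_1^2+s_2)=\frac12\Big|\Theta\sum_k\Omega_k\Theta\Big|^2+\frac12\sum_k|\Theta\Omega_k\Theta|^2\le(1+C\sqrt\varphi)\,\omega_i .
\]
Moreover $\E[s_2\mid\sigma']=\sum_k|\Theta\Omega_k\sigma'|^2\le C\lambda\sum_j\nu_{ij}v_{ij}\le C\bar\omega_i$. Hypercontractivity gives $\|s_1\|_q\le Cq\sqrt{\bar\omega_i}$. Applied to the vector $(x_k)$ given $\sigma'$, it also gives $\|s_2\|_q\le Cq\bar\omega_i$. As $\bar\omega_i\to0$ on $\mathcal E$, we get $\E e^{2|s_1|+2s_2}\le C$.

Differentiating $\ln\Psi$ shows that $|\Psi^{(4)}|\le C(|s_1|+s_2+\sqrt{s_2})^4e^{|s_1|+s_2}$ on $[0,1]$. By Taylor's formula and Cauchy--Schwarz, the remainder $\ell_*=\sum_{q\ge4}\ell_q$ satisfies $\|\ell_*\|_2^2\le C\bar\omega_i^2$. Also $\|\ell_2\|_3\le C\|\ell_2\|_2$, since $\ell_2$ is a Gaussian polynomial of degree four. For $z\ge-1$ we have $(1+z)\ln(1+z)-z\le z^2/2+(|z|^3\wedge z^2)$. Therefore
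\[
K_i\le\tfrac12\|\ell_2\|_2^2+C\|\ell_2\|_3^3+C\|\ell_*\|_2^2\le\tfrac12(1+C\sqrt\varphi)\,\omega_i+C\bar\omega_i^{3/2}.
\]
Sum over $i$, integrate over $\mathcal E$ and use \eqref{small}.
\end{proof}

\begin{lemma}\label{lan}
Let $B=\sqrt{\ln m}$ and assume that $u^4=o(B)$. Put $\Lambda=\exp(T\wedge B-u^2/2)$. Then $\E_\pi\Delta=\E_I[\Delta\Lambda]+o(1)$, uniformly over $\cG$-measurable tests $\Delta$.
\end{lemma}

\begin{proof}
Let $\Lambda^\circ=\exp(T^\circ\wedge B-u_\circ^2/2)$, and define $\widetilde\Lambda^\circ$ likewise from $\widetilde T^\circ$. Consider $\Lambda,\Lambda^\circ,\widetilde\Lambda^\circ$ and their pairwise products as functions of $\mathbf W$. Their suprema and Lipschitz constants are at most $Cue^{2B}=m^{o(1)}$. By Lemma \ref{clt}, their null expectations equal the Gaussian ones up to $o(1)$. In the Gaussian expectations, removing the truncation costs at most $C\exp(Cu^2-cB^2/u^2)=o(1)$. In particular, $\E_I\Lambda^\circ\to1$.

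By \eqref{cond}, $T=\E_I[T^\circ\mid\cG]$. So the three covariances between $T$, $T^\circ$ and $\widetilde T^\circ$ all equal $u^2=\Var_IT$. It follows that
\begin{equation}\label{replica}
\E_I\big(\E_I[\Lambda^\circ\mid\cG]-\Lambda\big)^2=\E_I(\Lambda^\circ-\Lambda)(\widetilde\Lambda^\circ-\Lambda)=e^{u^2}-2e^{u^2}+e^{u^2}+o(1)=o(1).
\end{equation}

By \eqref{loss}, $\E_\pi T^\circ=J^\circ\sum v_{ij}\E_\pi\sigma_{ij}^2=u_\circ^2-o(1)$. On the support of $\pi$ we have $\lambda JF\le Cu^2$. So Proposition \ref{shift}, applied to $T^\circ$, gives $\E_\pi(T^\circ)^2\le Cu^4$. By the bound on $P(\mathcal E^c)$ and Cauchy--Schwarz, both estimates also hold under $P'$. Since $(T^\circ-B)_+\le(T^\circ)^2/B$, we get $\E'(T^\circ\wedge B)\ge u_\circ^2-o(1)$.

Let $P''$ have density $\Lambda^\circ/\E_I\Lambda^\circ$ with respect to $P_I$. By Lemma \ref{entropy},
\[
\KL(P'\|P'')=\KL(P'\|P_I)-\E'(T^\circ\wedge B)+\frac{u_\circ^2}2+\ln\E_I\Lambda^\circ\le o(1).
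\]
Pinsker's inequality and $P(\mathcal E^c)\to0$ give $\E_\pi\Delta=\E_I[\Delta\Lambda^\circ]+o(1)$ for all tests based on the oracle data. For $\cG$-measurable tests, \eqref{replica} allows us to replace $\Lambda^\circ$ by $\Lambda$.
\end{proof}

\begin{lemma}\label{invariance}
For every test $\Delta$ there is a $\cG$-measurable test $\bar\Delta$ such that, for every prior $\pi$ constructed above and every set $Q$,
\[
\eta(\Delta)\ge\E_I\bar\Delta,\qquad\beta(\Delta,Q)\ge\E_\pi(1-\bar\Delta)-\pi(Q^c).
\]
\end{lemma}

\begin{proof}
For $r=1$, take $\bar\Delta=\Delta$. For $r\ge2$, the model is dominated. It is invariant under the amenable group of positive rescalings ($r=2$), or increasing affine maps ($r=3$), of the columns. The Hunt--Stein theorem \cite[Theorems 8.5.1 and 6.5.1]{LR} gives an invariant test whose power at each parameter lies between the infimum and the supremum of the power of $\Delta$ on its orbit. This test is a function of the $S_i$ and the $U_i$.

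Besides $\cG$, these variables contain only the sets $S_i$ with $|S_i|<r$, and one sign for each column with $d_i=1$. Under both $P_I$ and $P_\pi$, the sets are independent of $X$, and the law of $X$ is invariant under sign changes of the columns. So the additional variables have the same conditional law given $\cG$ under $P_I$ and under every $P_\pi$. Averaging over them gives $\bar\Delta$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Upper bound.} The type I error is given by Proposition \ref{shift}. For $\Sigma\in Q$, Proposition \ref{moments}, \eqref{signal} and $b^2\asymp\lambda p\varphi^2$ give $\E_\Sigma T\ge u^2\vee c\lambda JF$. By Proposition \ref{shift} and Chebyshev's inequality,
\begin{equation}\label{power}
T\ge T_0+(1-o(1))\,\E_\Sigma T-o(u)
\end{equation}
with probability tending to one, uniformly over $Q$. The bound on the type II error follows from the asymptotic normality of $T_0/u$.

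\textbf{Lower bound.} There is nothing to prove if $u\to\infty$. Suppose that $u\to u_\infty\in(0,\infty)$. Fix $\delta\in(0,1)$, and construct $\pi$ and $\Lambda$ for $(1+\delta)\varphi$. Then $\pi(Q)\to1$. By Lemma \ref{extremal}, along a subsequence the corresponding value of $u$ tends to some $u'\in[u_\infty,(1+C\delta)u_\infty]$.

Let $k=\exp(u't-u'^2/2)$. Lemmas \ref{invariance}, \ref{lan} and \ref{clt} show that every test satisfies
\[
k\,\eta(\Delta)+\beta(\Delta,Q)\ge\E_I(\Lambda\wedge k)-o(1)=k\,\Phi(-t)+\Phi(t-u')-o(1).
\]
Use this with the given $t$, and with $t=u'/2$, and let $\delta\to0$. This proves both lower bounds.

Suppose finally that $u\to0$. We have $J\asymp(an\wedge1)^{2r-2}(a^2n+a^4n^2)$. So for any $u_0>0$ we can enlarge $n$ until $u\in[u_0,Cu_0]$, with $C$ independent of $u_0$. This can only reduce the minimax errors. Apply the previous case and let $u_0\to0$.

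For the last assertion of the theorem, use $\Delta(u/2)$ if $\liminf u>0$, and a constant test if $u\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
Since $\cJ_r\le p^{4\alpha_*}$, we have $p\psi_\alpha^{1/\alpha}\to\infty$ uniformly on $\mathcal A$. For $\varphi=\mathcal C'\psi_\alpha$, with $\mathcal C'$ fixed, Lemma \ref{extremal} gives
\begin{equation}\label{scales}
u^2\sim2\,\mathcal C'^{\,4+1/\alpha}\ln L,\qquad\ln m=\frac{L-\ln\ln L}{4\alpha+1}+O(1).
\end{equation}

\textbf{Upper bound.} Let $t=\sqrt{2\ln(L\ln L)}$. By Proposition \ref{shift},
\[
\eta(\Delta_{ad})\le CL\ln L\,\big(\Phi(-t)+e^{-cL}\big)\to0 .
\]
Let $\Sigma\in Q(\alpha,\mathcal C\psi_\alpha)$, and let $\alpha_l$ be the largest grid point not exceeding $\alpha$. Then $\Sigma\in\mathcal F(\alpha_l)$ and $\psi_{\alpha_l}\sim\psi_\alpha$. Hence $F\ge(1+c)p\psi_{\alpha_l}^2$, and \eqref{signal} gives $\E_\Sigma T_l\ge(1+c)u_l^2$. As $u_l\sim t\to\infty$, inequality \eqref{power} shows that $T_l>u_lt$ with probability tending to one, uniformly in $\Sigma$.

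\textbf{Lower bound.} Fix $\mathcal C'\in(\mathcal C,1)$. We now use the coarser grid $\alpha_l=\alpha_*+l(\ln L)^2/L$, which has $K\asymp L/(\ln L)^2$ points in $\mathcal A$. Let $\pi_l,T_l,u_l,m_l$ and $\Lambda_l$ correspond to $(\alpha_l,\mathcal C'\psi_{\alpha_l})$. Then $\pi_l(Q_{\mathcal C})\to1$ and, by \eqref{scales}, Lemma \ref{lan} applies, both uniformly in $l$. For $k<l$,
\[
0\le\Cov_I(T_k,T_l)\le Cu_ku_l\sqrt{m_l/m_k}\le C(\ln L)\,e^{-c(\ln L)^2}\to0 .
\]

Put $\Lambda_l'=\exp\big(T_l\wedge(u_l^2+u_l^{3/2})-u_l^2/2\big)$. For large $L$, we have $\Lambda_l'\le\Lambda_l$, and $\Lambda_l'\le L^{1-c}$ because $\mathcal C'<1$. Lemma \ref{clt} gives $\E_I\Lambda_l'\to1$ and $\E_I\Lambda_k'\Lambda_l'\le1+o(1)$, uniformly in $k\ne l$. So the average $\bar\Lambda=K^{-1}\sum_l\Lambda_l'$ satisfies
\[
\E_I(\bar\Lambda-1)^2\le CL^{1-c}/K+o(1)\to0 .
\]
Apply Lemmas \ref{invariance} and \ref{lan} and average over $l$. Every test $\Delta$ then satisfies
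\[
\gamma(\Delta,Q_{\mathcal C})\ge\E_I\bar\Delta+\E_I[(1-\bar\Delta)\bar\Lambda]-o(1)=1-o(1).\qedhere
\]
\end{proof}

\end{document}
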